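# A sharp threshold for the combinatorial threshold-linear limit of clustered Hawkes networks with fast inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combinatorial threshold-linear networks (CTLNs) link the dynamics of a circuit to a directed graph. Lienkaemper and Ocker derived them heuristically from clustered Hawkes networks, by letting the populations grow and afterwards making inhibition instantaneous. This leaves open how the two limits interact. Here, we take them together. Let $K$ be the in-degree scale and $\tau$ the ratio of the inhibitory to the excitatory time constant. We work on bounded time intervals, with population sizes and connection probabilities in fixed proportions and nonnegative external input to inhibitory neurons. Each cluster starts at a common voltage, and at least one starts active. The connectivity obeys degree and spectral bounds that Erdős–Rényi graphs of at least logarithmic degree satisfy with high probability. We prove that, as $K\to\infty$ and $\tau\to0$, the cluster rates converge to those of the CTLN if and only if $K\tau\to\infty$, with error $O(\tau+1/(K\tau))$. When the connection probability tends to zero, we identify the limit for every limiting value of $K\tau$. It is a CTLN whose drive depends on the total activity through a shot-noise equation. It has the same fixed point supports as the CTLN exactly when its drive at zero activity is positive.

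## I. INTRODUCTION

A rate model is most useful when one knows which spiking networks it describes. For CTLNs this matters because their graph rules predict fixed points from connectivity alone [2, 3]. Lienkaemper and Ocker [1] proposed a spiking origin for the CTLN: a nonlinear Hawkes network of excitatory clusters that share one inhibitory population. Their main result takes two limits in succession. A heuristic large-population limit gives rate equations, and setting the inhibitory rate to its equilibrium then gives the CTLN. For the deterministic rate equations, they also prove that a bound on total activity persists when inhibition is fast enough.

Each limit has a rigorous theory of its own. Mean-field limits of Hawkes processes with fixed kernels are known for one or several populations [4, 5] and on random graphs [6, 7]. Timescale separation in deterministic threshold-linear networks is studied in [8]. These results do not say how large a network must be for a given speed of inhibition. A direct Gronwall estimate loses a factor $e^{C/\tau}$, so it reaches only $\tau$ of order $1/\log K$. Fast limits can also be singular. Song [9] showed that in threshold-reset networks they depend on the order in which excitation and inhibition arrive, through a reset mechanism that Hawkes networks lack.

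In this paper, we determine when the joint limit is the CTLN. All results assume conditions (H1)–(H4) below and concern bounded time intervals. We show that $K\tau\to\infty$ is necessary and sufficient, for sparse and dense graphs and for any fixed positive strength of inhibitory self-coupling (Theorem 1). For sparse graphs we find the limit below this threshold as well (Theorem 2), and we give the exact condition under which it keeps the fixed point supports of the CTLN (Theorem 3).

Below the threshold, inhibitory neurons see shot noise instead of a mean input. Rate responses to shot noise are studied in [10], and self-consistent Poisson input underlies replica mean-field theory [11]. Here we derive such a description on one fixed graph, over a diverging number of inhibitory time constants. The main tool is a maximum principle for the integrated inhibitory rate, in the spirit of Levin's bound for Volterra equations with monotone kernels [12]. Necessity in dense networks uses occupation measures [13] and a level-crossing identity of the kind used in queueing theory [14].

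## II. RESULTS

### A. The model has two small parameters, $1/K$ and $\tau$.

We use the network of [1]. It has excitatory clusters $\alpha=1,\dots,n$ of $N_E$ neurons each, and an inhibitory population $I$ of $N_I$ neurons. The set of all excitatory neurons is $E$. We choose units with $\tau_E=1$ and $\tau_I=\tau$, and write $[x]_\pm=\max(\pm x,0)$.

The spike counts $S_i$ have no common jumps and have intensities $\lambda_i(t)=[v_i(t-)]_+$. For neuron $i$ in population $\alpha$,

$$
\tau_\alpha\,dv_i=(b_\alpha-v_i)\,dt+\sum_jJ_{ij}\,dS_j,\qquad J_{ij}=\frac{A_{ij}\bar J_{\alpha\beta}}{p_{\alpha\beta}N_\beta}\quad(j\in\beta).\tag{1}
$$

Here $A$ is a $0$–$1$ adjacency matrix, $p_{\alpha\beta}\in(0,1]$ are connection densities, and $b_\alpha$ is $b_E$ or $b_I$. All clusters project to $I$ with the same density $p_{IE}$. For clusters $\alpha,\beta$, the mean weights are

$$
\bar J_{I\beta}=g,\qquad \bar J_{II}=-h,\qquad \bar J_{\alpha I}=-\ell,\qquad \bar J_{\alpha\beta}=\bar J^{\circ}+W_{\alpha\beta}\ge0 .
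$$

The matrix $W$ is the CTLN matrix of a directed graph $G$. Its diagonal is zero. Off the diagonal, $W_{\alpha\beta}=-1+\epsilon$ if $\beta\to\alpha$ and $W_{\alpha\beta}=-1-\delta$ otherwise, where $\delta>0$ and $0<\epsilon<\delta/(1+\delta)$.

Set

$$
N=N_I,\qquad p=p_{II},\qquad K=pN,\qquad \kappa=K\tau .
$$

Thus $\kappa$ measures how many spikes an inhibitory neuron receives in one of its time constants. We assume the following throughout.

- **(H1) Balance.** The weights and inputs are fixed, with $g,h,\ell>0$, $\bar J^\circ=\ell g/(1+h)$, $b_I\ge0$ and $b:=b_E-\ell b_I/(1+h)>0$. These are the conditions used in [1].
- **(H2) Proportions.** The ratios $N_E/N$ and $p_{\alpha\beta}/p$ are fixed, and $\tau\le1\le K$. We write $q=p_{IE}N_E/K$.
- **(H3) Connectivity.** For a fixed $C_0$, each block $A^{\alpha\beta}$ has row and column sums at most $C_0K$, and $\|A^{\alpha\beta}-p_{\alpha\beta}\mathbf 1\mathbf 1^{\mathsf T}\|_{\rm op}\le C_0\sqrt K$.
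- **(H4) Initial state.** All neurons of cluster $\alpha$ start at a fixed voltage $v_\alpha^0$, with $\max_\alpha v^0_\alpha>0$. Inhibitory neurons start at deterministic voltages in $[-C_0,C_0]$.

The matrix $A$ is held fixed, and expectations are over spikes only. The block Erdős–Rényi graphs of [1] satisfy (H3) with probability $1-O(N^{-2})$ when $K\ge\log N$ (Appendix A 1).

Fix a horizon $T>0$. Constants $C$ may depend on $T$ and the fixed data above, but not on $N$, $p$, $\tau$ or $A$. Let $\langle y\rangle_\alpha$ be the average of $y_i$ over population $\alpha$, and let $\|y\|_\alpha=\langle y^2\rangle_\alpha^{1/2}$. The population rates are $r_\alpha=\langle\lambda\rangle_\alpha$, and the total excitatory rate is $R=\sum_{\alpha\le n}r_\alpha$. The distance from the network to a path $u$ in $\mathbb R^n$ is

$$
d(u)=\mathbb E\sup_{t\le T}\max_{\alpha\le n}\|v(t)-u_\alpha(t)\|_\alpha .
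$$

It measures the root-mean-square error of the individual voltages. In particular, it bounds $\mathbb E\sup_t|r_\alpha-[u_\alpha]_+|$.

### B. The CTLN is the mean-field limit if and only if $K\tau\to\infty$.

If $x$ solves the CTLN equation $\dot x=-x+[Wx+b]_+$, then $u=Wx+b$ solves its voltage form [15],

$$
\dot u=-u+W[u]_++b .\tag{2}
$$

Let $u^\infty$ be the solution of Eq. (2) with $u^\infty(0)=v^0$.

**Theorem 1.** *Assume (H1)–(H4).*

*(a) The distance to the CTLN satisfies*
$$d(u^\infty)\le C\left(\tau+\frac1{K\tau}\right).$$

*(b) Consider any sequence of networks with $K\to\infty$ and $\tau\to0$. Then $\max_{\alpha\le n}\sup_{t\le T}|r_\alpha-[u^\infty_\alpha]_+|\to0$ in probability if and only if $K\tau\to\infty$.*

For $\tau=K^{-1/2}$, part (a) gives an error $O(K^{-1/2})$, the usual order of a mean-field error.

The reduction in [1] drops the threshold of the inhibitory population. A single inhibitory spike, however, lowers the voltage of each inhibitory target by $h/\kappa$. If $\kappa$ stays bounded, these jumps push inhibitory neurons below threshold, where further inhibition has no immediate effect on their rate. Part of the self-inhibition is then lost, and the inhibitory population fires more than the reduction predicts.

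### C. Below the threshold, sparse networks follow a CTLN with activity-dependent drive.

Let $\Gamma_\vartheta=\sum_se^{-s}$, summed over a Poisson process of rate $\vartheta$ on $(0,\infty)$. This variable has the generalized Dickman distribution [16], with mean $\vartheta$ and variance $\vartheta/2$. For $0<\kappa<\infty$ and $x\ge0$, define $\Phi_\kappa(x)$ as the unique solution $y\ge0$ of

$$
y=\mathbb E\left[b_I+\frac g{q\kappa}\Gamma_{q\kappa x}-\frac h\kappa\Gamma'_{\kappa y}\right]_+,\tag{3}
$$

where $\Gamma$ and $\Gamma'$ are independent. This is the self-consistent inhibitory rate under Poisson input, when the total excitatory rate is $x$. The family extends continuously to

$$
\Phi_0(x)=b_I+gx,\qquad \Phi_\infty(x)=\frac{b_I+gx}{1+h}
$$

(Proposition 4). For $\kappa\in[0,\infty]$, let $u^\kappa$ start at $v^0$ and solve

$$
\dot u=-u+W[u]_++\theta_\kappa\Big(\sum_\beta[u_\beta]_+\Big),\qquad \theta_\kappa=b-\ell\,(\Phi_\kappa-\Phi_\infty).\tag{4}
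$$

For $\kappa=\infty$ this is the CTLN. For finite $\kappa$, the drive is strictly below $b$ whenever some cluster is active.

**Theorem 2.** *Assume (H1)–(H4).*

*(a) Let $\omega=K^{-1/2}+(N\tau)^{-1/2}$. For each $\kappa_0>0$ there is a constant $C$ such that, whenever $\kappa\ge\kappa_0$,*
$$d(u^\kappa)\le C\big(\tau+\omega\log(2+1/\omega)\big).$$

*(b) If $K\to\infty$, $\tau\to0$, $p\to0$ and $K\tau\to\kappa_*\in[0,\infty]$, then $d(u^{\kappa_*})\to0$.*

At $\kappa_*=0$, inhibitory self-coupling has no effect, and $\theta_0(R)=b_E-\ell b_I-h\bar J^\circ R$. The limit is again threshold-linear, but its weight matrix is $W-h\bar J^\circ\mathbf 1\mathbf 1^{\mathsf T}$. The change can be large. With the weights of Fig. 1 of [1] ($h=3$, $\bar J^\circ=1.5$, $b_I=0$), a lone active cluster has equilibrium rate $b/5.5$, where the CTLN predicts $b$.

### D. Graph rules for fixed points survive when the drive at rest is positive.

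The support of a fixed point $u$ is $\{\alpha:u_\alpha>0\}$. Let $\mathrm{FP}(G,\epsilon,\delta)$ be the set of fixed point supports of the CTLN. A clique is a set of nodes joined pairwise in both directions. It is *target-free* if no outside node receives an edge from all its members.

**Theorem 3.** *Assume (H1), and let $\kappa\in[0,\infty]$. The set of fixed point supports of Eq. (4) equals $\mathrm{FP}(G,\epsilon,\delta)$ if and only if $\theta_\kappa(0)>0$. In that case, the rates at each fixed point equal $sx^*$ for some CTLN fixed point $x^*$ and some $s\in(0,1]$, and every target-free clique supports a Lyapunov stable fixed point.*

The condition holds for all $\kappa$ if $b_E>\ell b_I$, and in particular if $b_I=0$. All graph rules for $\mathrm{FP}(G,\epsilon,\delta)$ [3] then apply to the sparse limit, even where the CTLN gives the wrong rates. If $b_E<\ell b_I$, then for small $\kappa$ Eq. (4) has a silent fixed point, which no CTLN has.

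## III. DISCUSSION

Under (H1)–(H4), the iterated limit of Lienkaemper and Ocker extends to a joint limit exactly when $K\tau\to\infty$. At a given in-degree, faster inhibition therefore need not improve the CTLN approximation: the range of validity is $1/K\ll\tau\ll1$. The spiking simulations of [1] have $K\tau=400$, far from the lower end of this range.

Several questions remain open. When $p$ stays bounded away from zero and $K\tau$ stays bounded, we prove that the CTLN is not the limit, but we do not identify what replaces it. Erdős–Rényi graphs of sublogarithmic degree and populations of very unequal size fall outside our assumptions. We do not claim that the error bounds are optimal. Finally, the results hold on bounded time intervals, so they do not give the lifetimes of metastable states.

## References

[1] C. Lienkaemper and G. K. Ocker, *Diverse mean-field dynamics of clustered, inhibition-stabilized Hawkes networks via combinatorial threshold-linear networks*, arXiv:2506.06234 (2025).

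[2] K. Morrison, A. Degeratu, V. Itskov, and C. Curto, SIAM J. Appl. Dyn. Syst. **23**, 855 (2024).

[3] C. Curto, J. Geneson, and K. Morrison, Neural Comput. **31**, 94 (2019).

[4] S. Delattre, N. Fournier, and M. Hoffmann, Ann. Appl. Probab. **26**, 216 (2016).

[5] S. Ditlevsen and E. Löcherbach, Stoch. Process. Appl. **127**, 1840 (2017).

[6] Z. Agathe-Nerine, *Multivariate Hawkes processes on inhomogeneous random graphs*, arXiv:2106.12259.

[7] J. Stiefel, *Mean-field limits for non-linear Hawkes processes with inhibition on a Erdős–Rényi-graph*, arXiv:2207.02655.

[8] E. Nozari and J. Cortés, IEEE Trans. Autom. Control **66**, 965 (2021).

[9] T. Song, *Order-sensitive fast-synapse limits in sparse excitatory-inhibitory threshold-reset networks*, arXiv:2608.16701 (2026).

[10] M. J. E. Richardson and R. Swarbrick, Phys. Rev. Lett. **105**, 178102 (2010).

[11] F. Baccelli and T. Taillefumier, SIAM J. Appl. Dyn. Syst. **18**, 1756 (2019).

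[12] J. J. Levin, Arch. Rational Mech. Anal. **52**, 339 (1973).

[13] T. G. Kurtz, *Averaging for martingale problems and stochastic approximation*, in Applied Stochastic Analysis (Springer, 1992).

[14] P. H. Brill and M. J. M. Posner, Oper. Res. **25**, 662 (1977).

[15] K. D. Miller and F. Fumarola, Neural Comput. **24**, 25 (2012).

[16] M. D. Penrose and A. R. Wade, Adv. Appl. Probab. **36**, 691 (2004).

[17] J. Lei and A. Rinaldo, Ann. Statist. **43**, 215 (2015).

[18] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chap. 19.

## Appendix A: Methods

### 1. Connectivity and moment bounds

Theorem 5.2 of [17] concerns an undirected graph on $m$ vertices with independent edges of probability at most $d/m$, where $d\ge c\log m$. It states that, for each $r>0$, $\|A-\mathbb EA\|_{\rm op}\le C(r,c)\sqrt d$ with probability at least $1-m^{-r}$. We apply it to the bipartite graph of each block, and apply Chernoff's bound to the degrees. This gives (H3) for block Erdős–Rényi graphs with $K\ge\log N$. Deleting self-connections changes the norm by at most one.

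Conditions (H2) and (H3) imply

$$
|J_{ij}|\le C/K,\qquad \sum_j|J_{ij}|\le C,\qquad\sum_i|J_{ij}|\le C,\qquad \sum_jJ_{ij}^2\le C/K,\tag{A1}
$$

$$
\|J^{\alpha\beta}y-\bar J_{\alpha\beta}\langle y\rangle_\beta\|_\alpha\le CK^{-1/2}\|y\|_\beta\quad\text{for all }y.\tag{A2}
$$

Since (A2) is uniform in $y$, it applies to activity that depends on the graph. This is a standard device, used for example in [9].

The processes $M_j=S_j-\int_0^\cdot\lambda_j$ are orthogonal local martingales with predictable variation $\int_0^\cdot\lambda_j$. Put $f_\tau(t)=\tau^{-1}e^{-t/\tau}$. For $i\in I$,

$$
v_i=b_I+\iota_i+U_i-Z_i,\qquad |\iota_i(t)|\le Ce^{-t/\tau},\tag{A3}
$$

where $\iota_i$ is the initial transient and

$$
U_i(t)=\int_0^tf_\tau(t-s)\sum_{j\in E}J_{ij}\,dS_j(s),\qquad Z_i(t)=\int_0^tf_\tau(t-s)\sum_{j\in I}|J_{ij}|\,dS_j(s).
$$

**Proposition 1.** *The process does not explode, and the following bounds hold for $t\le T$.*

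*(a) For $j\in E$, $\mathbb E\sup_{s\le T}\lambda_j(s)^2\le C$.*

*(b) For every $j$, $\mathbb E\lambda_j(t)\le C$ and $\mathbb E(\int_0^T\lambda_j)^2\le C$.*

*(c) For $i\in I$, $\mathbb EZ_i\le C$ and $\mathbb E(U_i^2+Z_i^2+\lambda_i^2)\le C(1+1/\kappa)$.*

*(d) $\mathbb E(\langle U\rangle_I^2+r_I^2)\le C(1+1/(N\tau))$.*

*Proof.* For $i\in E$, discarding inhibition gives $\sup_{s\le t}\lambda_i(s)\le C+\sum_{j\in E}J_{ij}S_j(t)$. Also

$$\mathbb ES_i(t)^2\le2\mathbb E\Big(\int_0^t\lambda_i\Big)^2+2\mathbb E\int_0^t\lambda_i .$$

Hence $Q(t)=\max_{i\in E}\mathbb ES_i(t)^2$ satisfies $Q(t)\le C+C\int_0^tQ$, so $Q(T)\le C$. For $i\in I$, we have $\lambda_i\le C+U_i(t-)$ and $\int_0^TU_i\le\sum_{j\in E}J_{ij}S_j(T)$.

We first apply these estimates to the process stopped at its $m$th spike. They do not depend on $m$, which excludes explosion and proves (a) and the second bound in (b).

Next substitute $dS_j=\lambda_j\,ds+dM_j$ in $U_i$. The drift part is bounded in $L^2$ by (a). The martingale part has variance at most $C\tau^{-1}\sum_jJ_{ij}^2\le C/\kappa$. This gives the remaining bounds on $U_i$ and $\lambda_i$. Using these, the same decomposition bounds $Z_i$. In $\langle U\rangle_I$ the weights are $N^{-1}\sum_{i\in I}J_{ij}\le C/N$, so the martingale variance is at most $C/(N\tau)$. This proves (d). ∎

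### 2. Reduction to the integrated inhibitory rate

For $i\in\alpha$ and any population $\beta$, let

$$\zeta_{i\beta}(t)=\sum_{j\in\beta}J_{ij}S_j(t)-\bar J_{\alpha\beta}\int_0^tr_\beta .$$

Apply Doob's inequality and (A1) to $\sum_{j\in\beta}J_{ij}M_j$. Apply (A2) to the vector $y_j=\int_0^t\lambda_j$, which is nondecreasing in $t$. Proposition 1(b) then gives

$$
\mathbb E\sup_{t\le T}\|\zeta_{\cdot\beta}(t)\|_\alpha^2\le C/K .\tag{A4}
$$

Define $\tilde u$ by $\tilde u(0)=v^0$ and

$$
\dot{\tilde u}_\alpha=-\tilde u_\alpha+b_E+\sum_{\beta\le n}\bar J_{\alpha\beta}r_\beta-\ell r_I .\tag{A5}
$$

Write $R^\kappa=\sum_\beta[u^\kappa_\beta]_+$. By (H1), Eq. (4) is the same as

$$
\dot u^\kappa_\alpha=-u^\kappa_\alpha+b_E+\sum_{\beta\le n}\bar J_{\alpha\beta}[u^\kappa_\beta]_+-\ell\,\Phi_\kappa(R^\kappa).\tag{A6}
$$

Each $\Phi_\kappa$ is $g$-Lipschitz, by Proposition 4 below, whose proof does not involve the network.

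**Proposition 2.** *For each cluster $\alpha$,*

$$
\mathbb E\sup_{t\le T}|r_\alpha-[\tilde u_\alpha]_+|^2\le\mathbb E\sup_{t\le T}\|v-\tilde u_\alpha\|_\alpha^2\le C/K.\tag{A7}
$$

*For every $\kappa'\in[0,\infty]$,*

$$
d(u^{\kappa'})\le C\big(K^{-1/2}+\mathcal E_{\kappa'}\big),\qquad \mathcal E_{\kappa'}:=\mathbb E\sup_{t\le T}\Big|\int_0^t\big(r_I-\Phi_{\kappa'}(R)\big)\Big| .
$$

*Proof.* Let $\zeta_i=\sum_\beta\zeta_{i\beta}$. For $i\in\alpha$,

$$v_i(t)-\tilde u_\alpha(t)=\zeta_i(t)-\int_0^te^{-(t-s)}\zeta_i(s)\,ds,$$

so (A4) gives (A7). Subtracting the integrated forms of (A5) and (A6) gives

$$
|\tilde u-u^{\kappa'}|(t)\le C\int_0^t|\tilde u-u^{\kappa'}|+C\sum_{\beta\le n}\int_0^t|r_\beta-[\tilde u_\beta]_+|+C\Big|\int_0^t(r_I-\Phi_{\kappa'}(R))\Big| .
$$

Gronwall's inequality and (A7) finish the proof. ∎

The departure from the CTLN is governed by the mean depth of the inhibitory voltages below threshold,

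$$D=\langle[v]_-\rangle_I=r_I-\langle v\rangle_I .$$

Here and below, we do not distinguish a process from its left limits inside time integrals.

**Proposition 3.** *We have*

$$
\mathbb E\sup_{t\le T}\Big|\int_0^t(\langle U\rangle_I-gR)\Big|\le C(\tau+K^{-1/2}),\tag{A8}
$$

$$
\mathbb E\sup_{t\le T}\Big|(1+h)\int_0^t(r_I-\Phi_\infty(R))-\int_0^tD\Big|\le C(\tau+K^{-1/2}).\tag{A9}
$$

*Proof.* Let $\zeta^E=\sum_{\beta\le n}\langle\zeta_{\cdot\beta}\rangle_I$ and $\zeta^I=\langle\zeta_{\cdot I}\rangle_I$. Then

$$
\tau\,d\langle U\rangle_I=(gR-\langle U\rangle_I)\,dt+d\zeta^E,\qquad \tau\,d\langle Z\rangle_I=(hr_I-\langle Z\rangle_I)\,dt-d\zeta^I .
$$

Solving these equations and integrating by parts gives

$$
\tau\sup\langle U\rangle_I\le g\tau\sup R+2\sup|\zeta^E|,\qquad \tau\sup\langle Z\rangle_I\le h\tau\sup r_I+2\sup|\zeta^I| .
$$

Since $\sup r_I\le C+\sup\langle U\rangle_I$, both suprema have expectation at most $C(\tau+K^{-1/2})$. Integrating the two differential equations now gives (A8), and the same bound for $\int_0^t(\langle Z\rangle_I-hr_I)$. Finally, (A3) gives $r_I-D=b_I+\langle\iota+U-Z\rangle_I$. Integrating this identity proves (A9). ∎

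### 3. Convergence to the CTLN

*Proof of Theorem 1(a).* Propositions 1 and 2 give $d(u^\infty)\le C$, so we may assume $\kappa\ge1$. Note that $K^{-1/2}=\sqrt{\tau/\kappa}\le\tau+1/\kappa$. By Proposition 2 and (A9), it suffices to show that $\mathbb E\int_0^TD\le C(\tau+1/\kappa)$.

The function $u_{\max}=\max_\alpha u_\alpha^\infty$ starts positive. Almost everywhere it satisfies

$$\dot u_{\max}\ge b-u_{\max}-n(1+\delta)[u_{\max}]_+ ,$$

so it is bounded below by a positive constant. Hence $m(t)=\Phi_\infty(R^\infty(t))$ is Lipschitz on $[0,T]$ and bounded below by some $m_0>0$. Since $[x]_-\le(x-m)^2/(4m)$ for all real $x$,

$$
D\le\frac{\|v-m\|_I^2}{4m_0}.\tag{A10}
$$

Let $z$ solve $\tau\dot z=-z+b_I+gR-hr_I$ with $z(0)=b_I$. For $i\in I$,

$$
v_i-z=\iota_i+\int_0^tf_\tau(t-s)\Big(\sum_jJ_{ij}\,dM_j+\Big(\sum_jJ_{ij}\lambda_j-gR+hr_I\Big)ds\Big).
$$

Thus (A1), (A2) and Proposition 1 give $\mathbb E\|v-z\|_I^2\le C(e^{-2t/\tau}+1/\kappa)$. Using $(1+h)m=b_I+gR^\infty$, we also have

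$$
\tau(\dot z-\dot m)=-(z-m)-h([z]_+-m)+g(R-R^\infty)-h(r_I-[z]_+)-\tau\dot m .
$$

Here $(z-m)([z]_+-m)\ge0$ and $|r_I-[z]_+|\le\|v-z\|_I$. Multiplying by $2(z-m)$ therefore gives

$$
\tau\frac d{dt}(z-m)^2\le-(z-m)^2+C\big((R-R^\infty)^2+\|v-z\|_I^2+\tau^2\big).
$$

Let $Q(t)=\mathbb E|\tilde u(t)-u^\infty(t)|^2$. By (A7), $\mathbb E(R-R^\infty)^2\le C(Q+1/K)$. Integrating the last display yields

$$
\mathbb E\int_0^t\|v-m\|_I^2\le C(\tau+1/\kappa)+C\int_0^tQ .\tag{A11}
$$

On the other hand, $|r_I-m|\le\|v-m\|_I$. So (A5)–(A7) give

$$Q(t)\le C/K+C\int_0^tQ+C\,\mathbb E\int_0^t\|v-m\|_I^2 .$$

Substituting (A11) and applying Gronwall's inequality gives $Q\le C(\tau+1/\kappa)$. Now (A10) and (A11) give the required bound on $D$. ∎

### 4. The inhibitory transfer function

**Proposition 4.** *Equation (3) has a unique solution. For all $\kappa\in[0,\infty]$, the function $\Phi_\kappa$ is $g$-Lipschitz and $\Phi_\infty\le\Phi_\kappa\le\Phi_0$. If $\kappa<\infty$ and $x>0$, then $\Phi_\kappa(x)>\Phi_\infty(x)$. The map $\kappa\mapsto\Phi_\kappa$ is continuous on $[0,\infty]$ for locally uniform convergence.*

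*Proof.* Apart from continuity, the claims for $\kappa=0$ and $\kappa=\infty$ are immediate. Let $0<\kappa<\infty$. Write $V$ for the variable inside the bracket in Eq. (3), and $\Psi_\kappa(x,y)=\mathbb E[V]_+$.

By superposition of Poisson processes, the variables $\Gamma_\vartheta$ can be coupled to increase with $\vartheta$, with $\mathbb E|\Gamma_\vartheta-\Gamma_{\vartheta'}|=|\vartheta-\vartheta'|$. So $\Psi_\kappa(x,y)$ is jointly continuous in $(\kappa,x,y)$, $g$-Lipschitz in $x$, and nonincreasing in $y$. It lies between $0$ and $\Phi_0(x)$. Hence $y-\Psi_\kappa(x,y)$ increases with slope at least one and has a unique zero, which lies in $[0,\Phi_0(x)]$. The slope bound also shows that this zero is $g$-Lipschitz in $x$ and continuous in $\kappa\in(0,\infty)$.

Now take $y=\Phi_\kappa(x)$. Since $\mathbb EV=b_I+gx-hy$,

$$(1+h)y=b_I+gx+\mathbb E[V]_- .$$

Thus $y\ge\Phi_\infty(x)$. If $x>0$, then $y>0$, so $\Gamma'_{\kappa y}$ is unbounded and $\mathbb E[V]_->0$. This gives the strict inequality.

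It remains to check the endpoints. We have

$$y\le[\mathbb EV]_++\sqrt{\operatorname{Var}V}\le\Phi_\infty(x)+\sqrt{(g^2x/q+h^2y)/(2\kappa)},$$

which gives continuity at $\kappa=\infty$. Next write $V=V_1-V_2$ with $V_2=h\Gamma'_{\kappa y}/\kappa$. Subadditivity of the square root gives $\mathbb E\sqrt{\Gamma_\vartheta}\le2\vartheta$. By independence,

$$\Phi_0(x)-y=\mathbb E\min(V_1,V_2)\le\mathbb E\sqrt{V_1}\,\mathbb E\sqrt{V_2}\le2\sqrt{h\kappa}\,\Phi_0(x)^{3/2},$$

which gives continuity at $\kappa=0$. The common Lipschitz constant makes the convergence locally uniform. ∎

### 5. The shot-noise limit

For $0\le s\le t\le T$, put

$$a(s)=\frac{g f_\tau(t-s)}{qK},\qquad c(s)=\frac{hf_\tau(t-s)}K .$$

These are the effects at time $t$ of one excitatory and one inhibitory spike received at time $s$. Given bounded measurable $x,y\ge0$, let $\Pi^E$ and $\Pi^I$ be independent Poisson processes on $[0,t]$ with intensities $qKx$ and $Ky$. Define

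$$
F[x,y](t)=\mathbb E[V]_+,\qquad V=b_I+\sum_{s\in\Pi^E}a(s)-\sum_{s\in\Pi^I}c(s).\tag{A12}
$$

When $x$ and $y$ are random, $F$ is evaluated path by path. We first show that $r_I$ nearly solves $y=F[R,y]$. We then show that approximate solutions have nearly equal integrals.

**Proposition 5.** *If $\kappa\ge\kappa_0$, then for $t\le T$, with $C$ depending on $\kappa_0$,*

$$\mathbb E\,|r_I(t)-F[R,r_I](t)|\le C\big(\omega\log(2+1/\omega)+e^{-t/\tau}\big).$$

*Proof.* Fix $t$ and $\xi\in\mathbb R$. For $i\in I$ and $s\le t$, set

$$X_i(s)=\int_0^sf_\tau(t-s')\sum_jJ_{ij}\,dS_j(s'),$$

$$\psi(s)=qKR(s)(e^{\mathrm i\xi a(s)}-1)+Kr_I(s)(e^{-\mathrm i\xi c(s)}-1),$$

$$\Delta(s)=\langle e^{\mathrm i\xi X(s)}\rangle_I-\exp\int_0^s\psi .$$

Then $\operatorname{Re}\psi\le0$, $|\Delta|\le2$ and $\Delta(0)=0$. When $j\in E$ spikes, $\Delta$ jumps by

$$\Delta_j=(e^{\mathrm i\xi a}-1)\frac1N\sum_{i\in I}A_{ij}e^{\mathrm i\xi X_i}.$$

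For $j\in I$, the same formula holds with $-c$ in place of $a$. The degree bound in (H3) gives $|\Delta_j|\le C|\xi|f_\tau(t-s)/N$. The spectral bound gives

$$
\sum_j\lambda_j\Delta_j=\psi\,\langle e^{\mathrm i\xi X}\rangle_I+\mathcal R,\qquad|\mathcal R|\le C|\xi|K^{-1/2}f_\tau(t-s)\sum_\beta\|\lambda\|_\beta .
$$

Compensating the jumps of $|\Delta|^2$, we obtain

$$
\mathbb E|\Delta(s)|^2=\mathbb E\int_0^s\Big(2\operatorname{Re}\psi\,|\Delta|^2+2\operatorname{Re}(\overline\Delta\,\mathcal R)+\sum_j\lambda_j|\Delta_j|^2\Big).
$$

The first term is nonpositive. Let $B=\sup_{s\le t}(\mathbb E|\Delta(s)|^2)^{1/2}$. Proposition 1 and the Cauchy–Schwarz inequality give

$$B^2\le CB|\xi|K^{-1/2}+C\xi^2/(N\tau),$$

so $B\le C|\xi|\omega$.

Let $\mu$ be the empirical law of $b_I+X_i(t)$ over $i\in I$. Let $\nu$ be the law of $V$ in (A12) for the paths $x=R$ and $y=r_I$. Its characteristic function is $\exp(\mathrm i\xi b_I+\int_0^t\psi)$. We have therefore shown that

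$$\mathbb E|\hat\mu(\xi)-\hat\nu(\xi)|\le C|\xi|\omega .$$

Divide by $|\xi|$ and let $\xi\to0$. By Fatou's lemma, the means of $\mu$ and $\nu$ differ by at most $C\omega$ in $L^1$.

The law $\nu$ has mean $b_I+\int_0^tf_\tau(t-s)(gR-hr_I)\,ds$ and variance at most $C\kappa^{-1}\int_0^tf_\tau(t-s)(R+r_I)\,ds$. So by Proposition 1, the second moments of $\mu$ and $\nu$ have bounded expectation. It follows that

$$\mathbb E|\operatorname{Re}(\hat\mu-\hat\nu)(\xi)|\le C\min(\xi^2,\omega|\xi|,1).$$

Using $|z|=\frac2\pi\int_0^\infty(1-\cos\xi z)\,\xi^{-2}d\xi$, we get

$$
\mathbb E\Big|\int|z|\,d(\mu-\nu)\Big|\le C\int_0^\infty\frac{\min(\xi^2,\omega\xi,1)}{\xi^2}\,d\xi\le C\omega\log(2+1/\omega).
$$

Since $[z]_+=(z+|z|)/2$, the same bound holds for $\int[z]_+\,d(\mu-\nu)$. Finally, (A3) gives $|r_I(t)-\int[z]_+d\mu|\le Ce^{-t/\tau}$ almost surely. ∎

**Proposition 6.** *Let $x,y_1,y_2\ge0$ be bounded and measurable, and let $\rho_k=y_k-F[x,y_k]$ for $k=1,2$. Then*

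$$\sup_{t\le T}\Big|\int_0^t(y_1-y_2)\Big|\le\int_0^T|\rho_1-\rho_2| .$$

The constant is one for all $h$, $K$ and $\tau$. This is what removes the factor $e^{C/\tau}$.

*Proof.* Let $y^\vartheta=y_2+\vartheta(y_1-y_2)$, and let $\mathbb E_\vartheta$ refer to (A12) with $y=y^\vartheta$. For a bounded functional $H$ of a finite Poisson process, differentiating the Poisson series gives the perturbation formula [18]

$$
\frac d{d\vartheta}\mathbb E_\vartheta H(\Pi^I)=K\int_0^t(y_1-y_2)(s)\,\mathbb E_\vartheta\big[H(\Pi^I\cup\{s\})-H(\Pi^I)\big]\,ds .
$$

Conditionally on $\Pi^E$, the functional $[V]_+$ is bounded. Also $[V]_+-[V-c]_+=\min([V]_+,c)$. Hence

$$
F[x,y_1](t)-F[x,y_2](t)=-\int_0^t\Lambda_t(s)(y_1-y_2)(s)\,ds,
$$

where

$$\Lambda_t(s)=K\int_0^1\mathbb E_\vartheta\min([V]_+,c(s))\,d\vartheta .$$

The law of $V$ does not depend on $s$. So $\Lambda_t$ is nonnegative, continuous and nondecreasing in $s$.

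Let $Y(t)=\int_0^t(y_1-y_2)$. Integration by parts gives, for almost every $t$,

$$
\dot Y(t)=\rho_1(t)-\rho_2(t)-\Lambda_t(0)Y(t)-\int_0^t\big(Y(t)-Y(s)\big)\,d\Lambda_t(s).
$$

The running maximum $Y^*(t)=\max_{s\le t}Y(s)$ is nonnegative and Lipschitz. Where $Y<Y^*$, its derivative is zero. At almost every time where $Y=Y^*$, the two subtracted terms are nonnegative, so $\dot Y^*=\dot Y\le|\rho_1-\rho_2|$. Thus $Y^*(T)\le\int_0^T|\rho_1-\rho_2|$. Exchanging $y_1$ and $y_2$ gives the lower bound. ∎

*Proof of Theorem 2(a).* Let $\tilde R=\sum_\alpha[\tilde u_\alpha]_+$. By (A5), (A7) and Proposition 1,

$$\mathbb E\Big(\sup_{t\le T}\tilde R+\int_0^T|\dot{\tilde R}|\Big)\le C,\qquad\mathbb E\int_0^T|R-\tilde R|\le CK^{-1/2}.$$

Apply Proposition 6 path by path, with $x=R$, $y_1=r_I$ and $y_2=\Phi_\kappa(\tilde R)$. Proposition 5 gives

$$\mathbb E\int_0^T|\rho_1|\le C\big(\tau+\omega\log(2+1/\omega)\big).$$

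By Eq. (3), $y_2(t)$ equals the expectation in (A12) for Poisson processes on $(-\infty,t]$ with the constant intensities $qK\tilde R(t)$ and $Ky_2(t)$. Couple these by thinning to the processes that define $F[R,y_2](t)$. This gives

$$
|\rho_2(t)|\le\int_0^tf_\tau(t-s)\big(g|R(s)-\tilde R(t)|+h|y_2(s)-y_2(t)|\big)\,ds+C(1+\tilde R(t))e^{-t/\tau}.
$$

We have $|y_2(s)-y_2(t)|\le g|\tilde R(s)-\tilde R(t)|$. By Fubini's theorem,

$$\int_0^T\!\!\int_0^tf_\tau(t-s)|\tilde R(s)-\tilde R(t)|\,ds\,dt\le\tau\int_0^T|\dot{\tilde R}| .$$

So $\mathbb E\int_0^T|\rho_2|\le C(\tau+K^{-1/2})$. Since $|y_2-\Phi_\kappa(R)|\le g|\tilde R-R|$, we conclude that $\mathcal E_\kappa\le C(\tau+\omega\log(2+1/\omega))$. Proposition 2 completes the proof. ∎

### 6. Very fast inhibition in sparse networks

**Proposition 7.** *Let $\kappa\le1$ and $\eta=\sqrt\kappa+p+K^{-1/2}$. Then $d(u^0)\le C\eta^{1/3}$.*

*Proof.* We have $[b_I+U_i-Z_i]_+=b_I+U_i-\min(b_I+U_i,Z_i)$. Also $\tau+K^{-1/2}\le C\eta^{1/3}$, because $\tau\le\kappa$ and $\eta\le3$. By (A3), (A8) and Proposition 2, it suffices to show that

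$$
\mathbb E\int_0^T\langle\min(b_I+U,Z)\rangle_I\le C\eta^{1/3}.\tag{A13}
$$

The processes $U_i$ and $Z_i$ are nonnegative, start at zero and never jump together. The product rule therefore gives

$$
2\,\mathbb E\int_0^TU_iZ_i\le\mathbb E\int_0^T\Big(Z_i\sum_{j\in E}J_{ij}\lambda_j+U_i\sum_{j\in I}|J_{ij}|\lambda_j\Big).
$$

By Proposition 1, the first term on the right contributes at most $C\kappa^{-1/2}$. By (A2), the average of the second over $i\in I$ is at most

$$h\langle U\rangle_Ir_I+CK^{-1/2}\|U\|_I\|\lambda\|_I .$$

Its expectation is at most $C(1+p/\kappa+K^{-1/2}/\kappa)$, since $1/(N\tau)=p/\kappa$. Together with $\mathbb EZ_i\le C$, this gives

$$\mathbb E\int_0^T\langle(b_I+U)Z\rangle_I\le C\eta/\kappa .$$

Subadditivity of the square root, applied spike by spike, gives

$$
\mathbb E\int_0^T\sqrt{Z_i}\le2\tau\sqrt{h/\kappa}\sum_{j\in I}A_{ij}\,\mathbb ES_j(T)\le C\sqrt\kappa .
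$$

For $x,z\ge0$ and $L>0$, we have $\min(x,z)\le xz/L+\sqrt{Lz}$, as one sees by considering $z>L$ and $z\le L$. The left side of (A13) is thus at most $C(\eta/(\kappa L)+\sqrt{\kappa L})$. Take $L=\eta^{2/3}/\kappa$. ∎

*Proof of Theorem 2(b).* For $\kappa_*=0$, apply Proposition 7. For $\kappa_*>0$, we have $N\tau=\kappa/p\to\infty$, so part (a) gives $d(u^\kappa)\to0$. Proposition 4 and Gronwall's inequality give $u^\kappa\to u^{\kappa_*}$ uniformly on $[0,T]$. ∎

### 7. Why must $K\tau$ diverge?

*Proof of Theorem 1(b).* Sufficiency follows from part (a). For necessity, suppose that the rates converge but $\kappa\not\to\infty$. Pass to a subsequence along which $\kappa\to\kappa_*<\infty$ and $\chi:=N\tau\to\chi_*\in[0,\infty]$. Choose a cluster $\alpha$ with $v^0_\alpha>0$, and $T_1\in(0,T]$ such that $u_\alpha^\infty>0$ on $[0,T_1]$.

If $\chi_*=\infty$, then $p=\kappa/\chi\to0$. Theorem 2(b) forces $[u^{\kappa_*}_\alpha]_+=[u^\infty_\alpha]_+$ on $[0,T]$. But Proposition 4 gives $\dot u_\alpha^{\kappa_*}(0)<\dot u_\alpha^\infty(0)$, a contradiction. We therefore assume $\chi_*<\infty$.

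*Step 1: the depth below threshold vanishes.* By (A7), $\tilde u_\alpha\to u_\alpha^\infty$ uniformly on $[0,T_1]$ in probability. Integrating (A5) and (A6) then gives $\int_0^{T_1}(r_I-\Phi_\infty(R))\to0$ in probability. These variables are bounded in $L^2$ by Proposition 1(b), so they also converge in $L^1$. By (A9),

$$
\mathbb E\int_0^{T_1}D\to0 .\tag{A14}
$$

*Step 2: a level-crossing identity.* Let $w=\chi\langle v\rangle_I$. Between spikes, $\dot w=N(b_I-\langle v\rangle_I)$. When $j$ spikes, $w$ jumps by the deterministic amount $y_j=\sum_{i\in I}J_{ij}$.

Let $\gamma=gN/N_E$, which is fixed by (H2). Put $y_j^*=\gamma$ for $j\in E$ and $y_j^*=-h$ for $j\in I$. Applying (H3) to the transposed blocks and the vector $\mathbf 1$ gives $N^{-1}\sum_j|y_j-y_j^*|\le CK^{-1/2}$.

Take $\varphi\in C_c^\infty(\mathbb R)$. Apply Dynkin's formula to a primitive of $\varphi$, which is bounded, and divide by $N$. This gives

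$$
\mathbb E\int_0^{T_1}\Big((b_I-\langle v\rangle_I)\varphi(w)+\frac1N\sum_j\lambda_j\int_w^{w+y_j}\varphi\Big)dt=O(1/N).
$$

Since $\mathbb E\lambda_j\le C$, replacing $y_j$ by $y_j^*$ costs $O(K^{-1/2})$.

Let $m=[\langle v\rangle_I]_+$ and $w_+=\chi m$. Both $\langle v\rangle_I$ and $r_I$ lie within $D$ of $m$, and $|w-w_+|\le\chi D$. Moreover, $\mathbb E\int_0^{T_1}|R-R^\infty|\to0$, by the assumed convergence and Proposition 1(a). Replace $\langle v\rangle_I$ and $r_I$ by $m$, then $R$ by $R^\infty$, and finally $w$ by $w_+$. The last replacement leaves the terms multiplied by $m$ unchanged. By (A14),

$$
\mathbb E\int_0^{T_1}\Big((b_I-m)\varphi(w_+)+\frac g\gamma R^\infty\int_{w_+}^{w_++\gamma}\varphi-m\int_{w_+-h}^{w_+}\varphi\Big)dt\to0 .\tag{A15}
$$

Consider the three measures on $[0,\infty)$ that assign to a Borel set $B$ the values

$$
\mathbb E\int_0^{T_1}1_B(w_+)\,dt,\qquad \mathbb E\int_0^{T_1}R^\infty1_B(w_+)\,dt,\qquad\mathbb E\int_0^{T_1}m\,1_B(w_+)\,dt .
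$$

Their masses are bounded, because $m\le r_I$. The first is tight, because $\mathbb Ew_+\le C\chi$. Along a further subsequence they converge vaguely to measures $\pi$, $\pi^E$ and $\pi^I$. Since $R^\infty$ lies between two positive constants on $[0,T_1]$,

$$
\pi([0,\infty))=T_1,\qquad C^{-1}\pi\le\pi^E\le C\pi,\qquad z\,\pi(dz)=\chi_*\,\pi^I(dz).\tag{A16}
$$

All the functions of $w_+$ in (A15) are continuous with compact support, so we may pass to the limit. By Fubini's theorem, the result says that the signed measure $\pi^I-b_I\pi$ on $\mathbb R$ has the Lebesgue density

$$
z\mapsto\frac g\gamma\,\pi^E\big((z-\gamma,z]\big)-\pi^I\big((z,z+h]\big).\tag{A17}
$$

In particular, $\pi^I-b_I\pi$ has no atoms.

*Step 3: no such measures exist.* The density (A17) is right-continuous. It therefore vanishes at every point of an open interval that carries no mass of $\pi$ or $\pi^I$. Applying this to $(-\infty,0)$ gives $\pi^I([0,h))=0$.

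Let $z_0=\inf\operatorname{supp}\pi^I\in[h,\infty]$. By (A16), $\pi$ and $\pi^E$ also vanish on $(0,z_0)$. Hence

$$
\pi^I\big((z,z+h]\big)=\frac g\gamma\,\pi^E(\{0\})\,1_{\{z<\gamma\}},\qquad0<z<z_0 .\tag{A18}
$$

We claim that $\pi^E(\{0\})>0$. If $z_0=\infty$, all the mass of $\pi^E$ is at zero. If $z_0<\infty$, the left side of (A18) is positive for $z$ just below $z_0$. This proves the claim, and (A16) then gives $\pi(\{0\})>0$.

Since $\pi^I(\{0\})=0$ and $\pi^I-b_I\pi$ has no atoms, we must have $b_I=0$. But then $\pi^I$ itself has no atoms. Letting $z\downarrow0$ in (A18) gives $\pi^I(\{h\})=(g/\gamma)\pi^E(\{0\})>0$, a contradiction. ∎

### 8. Fixed points of the limiting equation

*Proof of Theorem 3.* Write $\theta=\theta_\kappa$. By Proposition 4, $\theta$ is Lipschitz and $\theta\le b$. If $\theta(0)\le0$, then $u=\theta(0)\mathbf 1$ is a fixed point with empty support. The CTLN has no such fixed point, since $b>0$. From now on assume $\theta(0)>0$.

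Let $u$ be a fixed point of Eq. (4). Put $x=[u]_+$ and $R=\sum_\alpha x_\alpha$, so that $x=[Wx+\theta(R)]_+$. Since $\theta(0)>0$, we have $x\ne0$. The entries of $W$ are nonpositive, so $\theta(R)>0$. With $s=\theta(R)/b\in(0,1]$, the vector $x/s$ is a CTLN fixed point with the same support.

Conversely, let $x^*$ be a CTLN fixed point with total activity $R^*$. The function $s\mapsto\theta(sR^*)-sb$ is positive at $0$ and nonpositive at $1$, so it has a zero $s\in(0,1]$. Then $u=s(Wx^*+b)$ is a fixed point of Eq. (4) with rates $sx^*$.

Finally, let $\sigma$ be a target-free clique of size $k$. Put

$$a_k=1+(k-1)(1-\epsilon),\qquad H(R)=k\theta(R)-a_kR,\qquad R_0=\inf\{R\ge0:H(R)<0\}.$$

Then $0<R_0<\infty$ and $H(R_0)=0$. Set $u_\alpha=R_0/k$ for $\alpha\in\sigma$. For $\beta\notin\sigma$, set

$$u_\beta=\frac{R_0}k\Big(a_k+\sum_{\alpha\in\sigma}W_{\beta\alpha}\Big)\le-\frac{\delta R_0}k<0 .$$

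The inequality holds because some member of $\sigma$ sends no edge to $\beta$. This $u$ is a fixed point, and exactly the clusters of $\sigma$ are active in a neighborhood of it.

In that neighborhood, the total activity obeys $\dot R=H(R)$. Differences of voltages within $\sigma$ decay at rate $\epsilon$. Each remaining voltage relaxes at rate one toward a Lipschitz function of the voltages in $\sigma$. Now $H\ge0$ on $[0,R_0]$, and $H<0$ at points arbitrarily close to $R_0$ on the right. So $R_0$ has arbitrarily small forward-invariant neighborhoods under $\dot R=H(R)$, and the fixed point is Lyapunov stable. ∎
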